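# The Price of Not Targeting Variable Importance: Minimax Rates for Substitution Estimators over Convex Regression Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable importance can be read off one fitted regression, or estimated by a procedure built for that parameter alone. Van der Laan (2005) argued that the second approach learns more. We determine how much more, for the importance of a binary variable averaged against a covariate weight with second moment at most one. We assume standard normal errors, an arbitrary covariate distribution, an unknown propensity in $[1/4,3/4]$, and regressions in a known bounded convex class that vanishes at a reference point.

For every such class we find the minimax root mean squared error of targeted estimators and of substitution estimators, which must serve all weights with one fit. Both formulas hold up to a factor $\exp(O(\sqrt{\log n}))$ above the floor $n^{-1/2}$. The first rate is governed by the cubes contained in the class. The second is governed by its *opaque* priors, under which no function of the regression is well predicted by noisy observations. It is attained by ridge regression with kernels learned from the data, although we give no efficient algorithm for learning them. The main tool is a decomposition theorem for Gaussian experiments. Not targeting costs nothing for some classes. For lasso and low-rank interaction classes it costs a square root in the rate, which is the most it can cost.

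## 1 Introduction

A regression is often fitted once and then questioned many times. One analyst asks for the average effect of a variable, another for its effect in a subgroup, and a third for its effect in a population with a different covariate mix. Substituting the fit into each parameter is convenient, and it makes the answers agree with one another.

Van der Laan (2005) objected that a fit tuned for prediction balances bias and variance in the wrong way for such questions. He proposed a separate estimating equation for each importance parameter, and concluded that this could reveal more than substitution does. He also described a rival remedy, which is to over-fit the regression deliberately. This leaves a basic question. Is targeting necessary, or is there always some fit, perhaps a poor predictor, that answers each question about as well as an estimator designed for it?

Undersmoothed fits are known to succeed under suitable conditions. This has been shown for kernel smoothers (Goldstein and Messer, 1992), kernel ridge regression (Hirshberg et al., 2019), the highly adaptive lasso (van der Laan et al., 2023) and sieves (Han and Ding, 2026). For general regression classes, the best guarantees use weights computed for the particular target (Hirshberg and Wager, 2021; Gu et al., 2026; Gu, 2026).

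The negative results place further demands on the fit. Bickel and Ritov (2003) require it to be rate optimal for the whole function, and Ritov et al. (2014) require it to be Bayesian. In their white noise model, the raw observations serve every bounded linear functional at the root-$n$ rate. Derumigny and Schmidt-Hieber (2023) bound bias from below, given a variance constraint, in several specific models. Closest to our formulation is Han (2021), who finds a logarithmic gap between plug-in and property-specific estimators for discrete distributions, under an accuracy assumption on the fit. We know of no published result that determines the risk of substitution over general convex classes.

To state the problem, suppose that we observe $n\ge3$ independent copies of $O=(W,A,Y)\sim P$, where $A\in\{0,1\}$ and
$$
Y=\theta(A,W)+\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }(A,W).
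$$
The distribution of $W$ is arbitrary. The propensity $\Pi(w)=P(A=1\mid W=w)$ is an arbitrary function with values in $[1/4,3/4]$. Both $\theta(0,\cdot)$ and $\theta(1,\cdot)$ belong to a known class $\mathcal F$, which may depend on $n$.

**Standing assumption.** The class $\mathcal F$ is a nonempty convex set of measurable functions with values in $[-1,1]$. Its members all vanish at a reference point $w_0$. It has a countable subset that is dense for pointwise convergence.

Any class acquires a reference point if one point is adjoined to the covariate space. Only the lower bounds use this point. The last condition serves only for measurability.

For a bounded measurable weight $h$, the parameter of interest is
$$
\Psi_h(P)=E_P\big[h(W)\{\theta(1,W)-\theta(0,W)\}\big].
$$
The choice $h=1$ gives the marginal variable importance of van der Laan (2005). A density ratio gives the importance under another covariate distribution $P^*$. Functions of a subset $V$ of the covariates give the moments of the $V$-adjusted importance. Under the usual causal assumptions these are weighted average treatment effects.

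We call $h\mapsto\psi_n(h)$ a *substitution estimator* if it is linear in $h$ for each realization of the data and of any auxiliary randomization. This covers $\Psi_h(\hat P)$ for every estimate $\hat P$ computed without knowledge of $h$, whether or not $\hat P$ lies in the model. It also covers weighted averages of imputed or double robust outcomes, and posterior means under any prior. With the supremum over $P$ restricted to $E_Ph^2\le1$, define
$$
T_n^2=\sup_h\inf_{\psi_n}\sup_P E_P\{\psi_n-\Psi_h(P)\}^2,\qquad
S_n^2=\inf_{\psi_n(\cdot)\ \mathrm{linear}}\ \sup_h\sup_P E_P\{\psi_n(h)-\Psi_h(P)\}^2 .
$$
Thus $T_n$ is the targeted risk, $S_n$ is the substitution risk, and $T_n\le S_n$. Both judge one weight at a time, since the supremum over $h$ is outside the expectation.

Two quantities determine these risks. For points $w=(w_1,\dots,w_k)$, let $\mathcal F_w=\{(f(w_1),\dots,f(w_k)):f\in\mathcal F\}$. The first quantity is
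$$
B_n=\sup\{k\gamma^2:\ k\le n,\ \text{some }\mathcal F_w\subset\mathbb R^k\text{ contains a translate of }[-\gamma,\gamma]^k\}.
$$
Throughout, $G$ denotes an independent standard normal vector. Call a bounded random vector $U$ *opaque* if
$$
\operatorname{Var}E\{\varphi(U)\mid U+G\}\le\tfrac12\operatorname{Var}\varphi(U)\quad\text{for every square integrable }\varphi(U). \tag{1}
$$
That is, a noisy observation explains at most half the variance of any feature of $U$, linear or not. The second quantity is
$$
\Lambda_n=\sup\{k\,\lambda_{\min}(\operatorname{Cov}U):\ k\le n,\ U\text{ is opaque with values in some }\mathcal F_w\subset\mathbb R^k\}.
$$

We write $a\lessapprox b$ if $a\le e^{C\sqrt{\log n}}\,b$ for an absolute constant $C$, and $a\approx b$ if this holds in both directions.

**Theorem 1.** *In the model above, for every class $\mathcal F$ satisfying the standing assumption and every $n\ge3$,*
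$$
1+nT_n^2\approx1+B_n,\qquad\qquad 1+nS_n^2\approx1+\Lambda_n .
$$

The second formula is the main result. Together the two show that targeting gives a polynomial gain, above the floor $n^{-1/2}$, exactly when $1+\Lambda_n$ is polynomially larger than $1+B_n$.

### 1.1 Examples of the price of not targeting.

The following rates hold up to factors $n^{o(1)}$. The classes are defined precisely in Section 6.

| Regression class | Targeted risk | Substitution risk |
|---|---|---|
| Unit ball of a bounded reproducing kernel | at most $n^{-1/2}$ | at most $n^{-1/2}$ |
| $\ell_1$ ball, $J\ge n$ inputs, $\log J=n^{o(1)}$ | at most $n^{-1/2}$ | $n^{-1/4}$ |
| Threshold networks, fixed dimension $d\ge2$ | at most $n^{-1/2}$ | $n^{-(d+1)/(4d)}$ |
| Max-norm ball, two factors with $D$ levels, $\sqrt n\le D\le n$ | $(D/n)^{1/2}$ | $(D/n)^{1/4}$ |

The third row exhibits the curse of dimensionality that van der Laan attributed to substitution. Each weighted importance can be estimated at essentially the parametric rate in every fixed dimension, yet no single fit does this for all weights, however it is tuned.

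### 1.2 Summary and organization of article.

Section 2 treats targeted estimators by fairly standard methods, and introduces a random propensity that is used again later. Section 3 proves the lower bound for substitution. Under opacity, the mean of any estimator with a moderate second moment is nearly a polynomial of low degree in the regression. Convexity lets us cancel all terms of that polynomial except the linear one, and the unknown propensity disables the linear term.

Section 4 proves the decomposition theorem. Every finitely supported prior becomes nearly opaque, at a slightly higher noise level, after conditioning on a suitable statistic of the data. Section 5 turns this into a method for learning a kernel, and then into a substitution estimator that matches the lower bound. Section 6 gives a road map for evaluating $\Lambda_n$, and Section 7 discusses the scope of the results.

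We use the constants
$$
K=\lceil\sqrt{\log n}\,\rceil,\qquad L=e^{20K},\qquad M=e^{3K}.
$$
They satisfy $L^K\ge n^{20}$, while $L$, $M$, $2^K$ and $\log n$ are all $\lessapprox1$. Norms of vectors and tensors are Euclidean. The two conditional expectation operators between $U$ and $U+G$ are adjoint, so (1) is equivalent to
$$
\operatorname{Var}E\{\varphi(U+G)\mid U\}\le\tfrac12\operatorname{Var}\varphi(U+G)\quad\text{for every square integrable }\varphi(U+G). \tag{2}
$$

## 2 Convex regression class: targeted estimators of variable importance.

### 2.1 Upper bound.

We begin with a reduction that is also used in Section 5. The sample average of $h(W_i)\{\theta(1,W_i)-\theta(0,W_i)\}$ has mean $\Psi_h$ and variance at most $4/n$, and the two values of $A$ play symmetric roles. We may therefore condition on $w=(W_1,\dots,W_n)$ and estimate $\langle h,\theta\rangle$, where now $h=(h(W_i))_i$ and $\theta=(\theta(1,W_i))_i\in\mathcal F_w$. A conditional mean squared error of at most $b\|h\|^2$ gives a mean squared error of at most $C(1+b)/n$ for $\Psi_h$.

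We use a minimax linear estimator, as in Hirshberg and Wager (2021). Fix $f^0\in\mathcal F_w$. Given the $A_i$, the estimator $\langle h,f^0\rangle+\sum_iA_i\gamma_i(Y_i-f_i^0)$ has mean squared error at most
$$
\sup_{f\in\mathcal F_w}\Big\{\sum_i(h_i-A_i\gamma_i)(f_i-f_i^0)\Big\}^2+\sum_iA_i\gamma_i^2 .
$$
Choose $\gamma$ to minimize this expression, and compare with $\gamma_i=h_i/\Pi(W_i)$. The variables $1-A_i/\Pi(W_i)$ are independent, centered and bounded. By Dudley's inequality, the expected minimum is at most $C(1+\mathcal J^2)\|h\|^2$, where $\mathcal J=\int_0^1\sqrt{\log N(t)}\,dt$. Here $N(t)$ is the covering number of $\mathcal F_w$ in $L^2$ of the probability measure proportional to $h_i^2$.

Mendelson and Vershynin (2003, Theorem 1) prove that $\log N(t)\le C\,\mathrm{fat}(ct)\log(2/t)$ for any class bounded by one and any probability measure, where $\mathrm{fat}$ is the fat-shattering dimension. By the separation theorem, a convex set that shatters $k$ coordinates at scale $t$ contains a cube of side $t$ in its projection on them. Hence $\mathrm{fat}(t)\le\min(n,4B_n/t^2)$. Splitting the integral at $1/n$ gives
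$$
\mathcal J\le C\big(1+\sqrt{B_n}\,\log^{3/2}n\big). \tag{3}
$$
Thus $nT_n^2\lessapprox1+B_n$.

### 2.2 A random propensity and the lower bound.

The following construction is a form of moment matching. Zeng et al. (2024) use that method for treatment effects with discrete covariates.

Let $w_1,\dots,w_k$, with $k\le n$, be distinct points other than $w_0$. Give each of them probability $p=1/(nL)$, and put the remaining mass at $w_0$. Set $\Pi(w_0)=1/2$ and $\Pi(w_j)=x_j$, where the $x_j$ are independent and uniform on $\{1/4+i/(2K):0\le i\le K\}$. Let $\mathcal E$ be the event that none of $w_1,\dots,w_k$ is sampled more than $K$ times.

**Result 1.** *We have $P(\mathcal E^c)\le n^{-19}/L$. There is a function $\xi$ with $|\xi|\le M$, $E\xi(x_j)=1$ and*
$$
E\{\xi(x_j)\,x_j^{\,t}(1-x_j)^{m-t}\}=0\qquad(1\le t\le m\le K). \tag{4}
$$

**Proof.** A union bound gives $P(\mathcal E^c)\le k(np)^{K+1}\le nL^{-K-1}$. At the $i$th node, let $\xi$ equal $K+1$ times the value at zero of the $i$th Lagrange polynomial. Then $E\,\xi(x_j)q(x_j)=q(0)$ for every polynomial $q$ of degree at most $K$, which gives both identities. Finally,
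$$
|\xi|\le\max_i\frac{(K+1)(3K/2)^K}{i!\,(K-i)!}\le(K+1)(3e)^K\le M.\qquad\square
$$

Suppose that $f^0+[-\gamma,\gamma]^k\subset\mathcal F_w$ and $k\gamma^2\ge100M^2$. Smaller cubes need no argument. On the points $w_j$, put $\theta(0,\cdot)=f^0$ and $\theta(1,\cdot)=f^0+v$. Define two priors, indexed by a sign, under which the pairs $(x_j,v_j)$ are independent, $v_j\in\{-\gamma,\gamma\}$, and
$$
P_\pm(v_j=\gamma\mid x_j)=\{1\pm\xi(x_j)/M\}/2 .
$$

Consider a point with $m\le K$ observations, $t$ of which have $A=1$. The two marginal densities of its data differ by $M^{-1}$ times the left side of (4), multiplied by the difference between the outcome densities at $v_j=\gamma$ and $v_j=-\gamma$. The first factor vanishes if $t\ge1$, and the second vanishes if $t=0$. So the two laws of the sample agree on $\mathcal E$.

Let $h=(kp)^{-1/2}$ on $\{w_1,\dots,w_k\}$ and $h=0$ elsewhere. Under the two priors, $\Psi_h$ has mean $\pm\Delta$ and variance at most $p$, where $\Delta=\sqrt{pk}\,\gamma/M\ge10\sqrt p$. Under one of the priors, the sign of any estimator fails to identify that prior with probability at least $0.49$. By Chebyshev's inequality its error is then at least $\Delta/2$ with probability at least $0.45$. Hence $k\gamma^2\le CLM^2\,nT_n^2$, which completes the proof of the first formula in Theorem 1.

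## 3 Convex regression class: lower bound for substitution estimators.

Let $U$ be opaque with values in $\mathcal F_w\subset\mathbb R^k$, where $k\le n$, and suppose that $\Sigma=\operatorname{Cov}U\succeq\lambda I$ with $\lambda>0$. The points $w_j$ are then distinct and different from $w_0$. Put $f^0=EU$, let $u_1,\dots,u_K$ be independent copies of $U-f^0$, and define
$$
v=\sum_{s=1}^K\frac sL\,u_s . \tag{5}
$$
By convexity, both $f^0$ and $f^0+v$ lie in $\mathcal F_w$.

### 3.1 Estimable functions are nearly polynomials.

**Result 2.** *Let $\varphi(v+G/\sqrt K)$ be square integrable, with conditional mean $m(v)$ given $v$. There is a polynomial $Q$ of degree at most $K$, involving only variables on which $\varphi$ depends, such that*
$$
E\{m(v)-Q(v)\}^2\le L^{-K-1}\,E\varphi(v+G/\sqrt K)^2 .
$$

**Proof.** For smooth $\chi$, the Gaussian Poincaré inequality and (2) give
$$
\operatorname{Var}\chi(U+G)\le E\|\nabla\chi(U+G)\|^2+\tfrac12\operatorname{Var}\chi(U+G).
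$$
So $U+G$ has Poincaré constant at most $2$. Let $X=\sum_s(s/L)(u_s+G_s)$, with independent standard normal $G_s$. We can write $X=v+\delta G$, where $\delta^2=\sum_s(s/L)^2\le K^3/L^2$. By tensorization,
$$
\operatorname{Var}\chi(X)\le2\delta^2E\|\nabla\chi(X)\|^2. \tag{6}
$$

Put $\sigma^2=1/K-\delta^2\ge1/(2K)$ and $\tilde m(x)=E\varphi(x+\sigma G)$. The derivatives of $\tilde m$ are rescaled Hermite coefficients of $\varphi(x+\sigma\,\cdot)$. Bessel's inequality therefore gives
$$
\|\nabla^r\tilde m(x)\|^2\le r!\,\sigma^{-2r}E\varphi(x+\sigma G)^2 .
$$
Choose a polynomial $\tilde Q$ of degree at most $K$, in the variables of $\varphi$, such that $E\nabla^r(\tilde m-\tilde Q)(X)=0$ for $0\le r\le K$. These equations determine its coefficients from the top degree downward. Applying (6) entrywise $K+1$ times, as in Bobkov et al. (2019), yields
$$
E(\tilde m-\tilde Q)(X)^2\le(2\delta^2)^{K+1}E\|\nabla^{K+1}\tilde m(X)\|^2
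\le(8K^5/L^2)^{K+1}E\varphi(v+G/\sqrt K)^2 .
$$
Now $8K^5\le L$ and $m(v)=E\{\tilde m(X)\mid v\}$. Take $Q(v)=E\{\tilde Q(X)\mid v\}$ and use Jensen's inequality. $\square$

### 3.2 Polynomials cannot recover a missing coordinate.

The unequal coefficients in (5) were chosen for the next result. Cumulants also underlie the low-degree lower bounds of Schramm and Wein (2022).

**Result 3.** *For each $j$, let $Q_j$ be a polynomial of degree at most $K$ that does not involve the $j$th variable. Then*
$$
\sum_{j=1}^kE\{v_j-Q_j(v)\}^2\ge\frac{k\lambda}{4^KL^2}.
$$

**Proof.** Put $g_s=\Sigma^{-1}u_s$. Let $\kappa_{j,r}$ be the tensor of joint cumulants of $g_{1j}$ with $r$ coordinates of $u_1$. For every polynomial $Q$,
$$
E\{g_{sj}Q(v)\}=\sum_{r\ge1}\frac{(s/L)^r}{r!}\,\big\langle\kappa_{j,r},E\nabla^rQ(v)\big\rangle . \tag{7}
$$
This is the classical cumulant expansion. To check it, note that for small $\omega$, independence and $Eg_{sj}=0$ give
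$$
E\{g_{sj}e^{\langle\omega,v\rangle}\}=Ee^{\langle\omega,v\rangle}\sum_{r\ge1}\frac{(s/L)^r}{r!}\langle\kappa_{j,r},\omega^{\otimes r}\rangle,
$$
and compare Taylor coefficients.

The numbers $a_s=(-1)^{s-1}\binom Ks/s$ satisfy $\sum_sa_ss=1$ and $\sum_sa_ss^r=0$ for $2\le r\le K$. Let $g^*=\sum_sa_sg_s$. Since $\kappa_{j,1}$ is the $j$th unit vector, (7) shows that
$$
E\{g_j^*Q(v)\}=L^{-1}E\,\partial_jQ(v)
$$
whenever $Q$ has degree at most $K$. Hence $\sum_jE[g_j^*\{v_j-Q_j(v)\}]=k/L$. Also $E\|g^*\|^2=\sum_sa_s^2\operatorname{tr}\Sigma^{-1}\le4^Kk/\lambda$. The Cauchy–Schwarz inequality finishes the proof. $\square$

### 3.3 Proof of the lower bound.

Consider a substitution estimator whose maximal root mean squared error is $R$. We may assume $R\le2$, because the zero estimator achieves this. Use the design and random propensity of Section 2.2, independently of $v$. On the points $w_j$, let $\theta(0,\cdot)=f^0$ and $\theta(1,\cdot)=f^0+v$.

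Put $z_j=\psi_n(1_{\{w_j\}})/p$. For a unit vector $a$, the weight $h=p^{-1/2}\sum_ja_j1_{\{w_j\}}$ has second moment one. By linearity, its estimation error is $\sqrt p\,\langle a,z-v\rangle$. Therefore, for every value of $(x,v)$,
$$
\|E(z\mid x,v)-v\|^2\le nLR^2,\qquad E(z_j^2\mid x,v)\le16nL. \tag{8}
$$
Define $m_j(v)=E\{\xi(x_j)z_j1_{\mathcal E}\mid v\}$. From $E\xi(x_j)=1$, Result 1, (8) and the Cauchy–Schwarz inequality,
$$
\sum_j\{m_j(v)-v_j\}^2\le2M^2nLR^2+32M^2knL\,P(\mathcal E^c)\lessapprox1+nR^2. \tag{9}
$$

We next show that $m_j$ has the form required by Result 2, with a function that ignores coordinate $j$. In the definition of $m_j$ we may replace $\xi(x_j)$ by its conditional mean $\bar\xi_j$ given all the $(W_i,A_i)$. By (4), $\bar\xi_j1_{\mathcal E}$ vanishes whenever $w_j$ has an observation with $A=1$.

The average of $K$ normal observations with unit variance is sufficient for their mean. So, on $\mathcal E$, the outcomes with $A=1$ at any point $w_i$ can be generated from the $i$th coordinate of $v+G/\sqrt K$ by a randomization that does not involve $v$. The law of the remaining data does not involve $v$ either. Let $\varphi_j$ be the conditional mean of $\bar\xi_jz_j1_{\mathcal E}$ given $v+G/\sqrt K$ in this construction. Then $\varphi_j$ does not depend on coordinate $j$, its conditional mean given $v$ is $m_j(v)$, and its second moment is at most $16M^2nL$.

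Result 2 provides polynomials $Q_j$, free of the $j$th variable, with
$$
\sum_jE\{m_j(v)-Q_j(v)\}^2\le16M^2n^2L^{-K}\lessapprox1 .
$$
Combining this with (9) and Result 3 gives $k\lambda\lessapprox1+nR^2$. Thus $\Lambda_n\lessapprox1+nS_n^2$. $\square$

## 4 Gaussian experiment: removing what can be learned.

For the upper bound we must show that opaque priors are the only obstacle. Conditioning on a noisy observation is known to control linear correlations on average (Eldan, 2020; El Alaoui and Montanari, 2022). Here we need to control all functions at once. We achieve this by conditioning on a carefully chosen part of the information in the data.

**Theorem 2.** *Let $U$ take finitely many values in $[-1,1]^k$, and let $0<\delta<1/2$. Put $N=\lceil\sqrt{\log_2(k/\delta)}\,\rceil$ and $\tau=4^{-N}/8$. There is a finite-valued randomized statistic $\ell$ of $U+G$ with the following property. Write $\mu_\ell$ for the conditional law of $U$ given $\ell$. Then there are laws $\nu_\ell$ such that*
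$$
E\,\mathrm{KL}(\nu_\ell\,\|\,\mu_\ell)\le\delta,
$$
*and $\sqrt\tau\,U'$ is opaque whenever $U'\sim\nu_\ell$.*

**Proof.** Write $X_t=U+G/\sqrt t$ for an observation of precision $t$. A *label* is a finite-valued variable $\ell$ that is conditionally independent of $X_t$ given $U$. For $U\sim\mu$, define
$$
\Gamma_t^\beta(\mu)=\sup_\ell\{\beta I(\ell;X_t)-I(\ell;U)\}\ge0,
$$
where $I$ denotes mutual information. Call the expression in braces the *gain* of $\ell$. This is the information bottleneck functional, and its description by an envelope is due to Witsenhausen and Wyner (1975); see also Anantharam et al. (2013).

Let $\phi(\mu)$ be the entropy of $U$ minus $\beta$ times the differential entropy of $X_t$. The gain of $\ell$ is $E\phi(\mu_\ell)-\phi(\mu)$. Hence $\Gamma_t^\beta=\bar\phi-\phi$, where $\bar\phi$ is the least concave majorant of $\phi$. Since $\phi$ is continuous on a simplex, the supremum is attained. Concavity of $\bar\phi$ gives, for every label,
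$$
E\,\Gamma_t^\beta(\mu_\ell)\le\Gamma_t^\beta(\mu)-\{\beta I(\ell;X_t)-I(\ell;U)\}. \tag{10}
$$
We abbreviate $\Gamma_t^4$ to $\Gamma_t$.

*Step 1: the gain can be obtained from data.* We claim that some label $\ell'$, computed from eight independent observations $\mathbf X=(X^1,\dots,X^8)$ of precision $t$, satisfies
$$
4I(\ell';X_{2t})-I(\ell';U)\ge\Gamma_t(\mu). \tag{11}
$$

Let $\ell$ attain $\Gamma_t(\mu)$, and let $q$ be its marginal law. Let $r_a$ be the density of $X_t$ given $\ell=a$, divided by the marginal density of $X_t$. Put $\mathcal S(a)=\frac12\sum_{i=1}^8\log r_a(X^i)$, and draw $\ell'$ from the law $q_{\mathbf X}$ proportional to $q(a)e^{\mathcal S(a)}$.

This law maximizes $\sum_aq'(a)\mathcal S(a)-\mathrm{KL}(q'\|q)$ over $q'$. Comparing it with the conditional law of $\ell$ given $U$ shows that
$$
E\mathcal S(\ell')-E\,\mathrm{KL}(q_{\mathbf X}\|q)\ge4I(\ell;X_t)-I(\ell;U)=\Gamma_t(\mu). \tag{12}
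$$
Since $\ell'$ depends on $U$ only through $\mathbf X$,
$$
E\,\mathrm{KL}(q_{\mathbf X}\|q)\ge I(\ell';\mathbf X)=I(\ell';U)+I(\ell';\mathbf X\mid U). \tag{13}
$$
Apply the Donsker–Varadhan inequality conditionally on $(U,\ell')$, as in information bounds on over-fitting (Xu and Raginsky, 2017). With $X_t$ a fresh observation, it gives
$$
E\mathcal S(\ell')-I(\ell';\mathbf X\mid U)\le8\,E\log E\{r_{\ell'}(X_t)^{1/2}\mid U,\ell'\}. \tag{14}
$$

Borell's (1982) reverse hypercontractive inequality, with exponents $0$ and $1/2$, states that for positive $f$ and independent standard normal $G,G'$,
$$
2\log Ef(G)^{1/2}\le E\log E\{f((G+G')/\sqrt2)\mid G\}.
$$
Its use to turn exponential moments into information bounds follows Liu et al. (2020). Put $\tilde r_a(x)=Er_a(x+G'/\sqrt{2t})$. Borell's inequality bounds the right side of (14) by $4E\log\tilde r_{\ell'}(X_{2t})$. For every fixed $a$ we have $E\tilde r_a(X_{2t})=Er_a(X_t)=1$. A second application of the Donsker–Varadhan inequality therefore bounds it by $4I(\ell';X_{2t})$. Together with (12) and (13), this proves (11).

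*Step 2: iteration.* By (10) and (11),
$$
E\,\Gamma_{2t}(\mu_{\ell'})\le\Gamma_{2t}(\mu)-\Gamma_t(\mu).
$$
Repeat the construction $2^N$ times. Each time, use fresh observations and the conditional law of $U$ given the labels drawn so far. The inequalities telescope, and $\Gamma_{2t}\ge0$. So at some deterministic stage the expected value of $\Gamma_t$ is at most $2^{-N}$ times the initial expected value of $\Gamma_{2t}$. Stop at that stage, and call this one round.

Put $t_0=2^{-N}/8$, and perform $N$ rounds with $t=t_0/2,t_0/4,\dots,t_0/2^N=\tau$. Initially $\Gamma_{t_0}(\mu)\le4I(U;X_{t_0})\le2t_0k\le k$. If $\ell$ now denotes the collection of all labels drawn, then
$$
E\,\Gamma_\tau(\mu_\ell)\le k2^{-N^2}\le\delta .
$$
The observations used have total precision at most $8\cdot2^Nt_0=1$. By sufficiency, they can all be generated from $U+G$ by a randomization that does not involve $U$.

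*Step 3: exact opacity.* Given any law $\mu$ on the finite set, let $\ell^*$ attain $\Gamma_\tau^2(\mu)$. Its gain is nonnegative, so
$$
I(\ell^*;U)\le4I(\ell^*;X_\tau)-I(\ell^*;U)\le\Gamma_\tau(\mu).
$$
Hence one of the conditional laws $\nu=\mu_{\ell^*}$ has $\mathrm{KL}(\nu\|\mu)\le\Gamma_\tau(\mu)$. By (10), it also has $\Gamma_\tau^2(\nu)=0$.

Under $\nu$, take a centered function $\varphi$ and the label that equals $\pm1$ with probabilities $\{1\pm\epsilon\varphi(U)\}/2$. Its gain is at most zero. Expanding the gain to second order in $\epsilon$ gives $2\operatorname{Var}E\{\varphi(U)\mid X_\tau\}\le\operatorname{Var}\varphi(U)$. This says that $\sqrt\tau\,U$ is opaque under $\nu$. Apply this step to each $\mu_\ell$ from Step 2. $\square$

## 5 Data adaptive kernels: a matching substitution estimator.

### 5.1 The spectrum of an opaque prior.

**Result 4.** *If $U$ is opaque with values in $\mathcal F_w\subset\mathbb R^k$, where $k\le n$, then*
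$$
\operatorname{tr}\{(\operatorname{Cov}U)^{1/2}\}\le C\sqrt{k\Lambda_n}\,\log(ek).
$$

**Proof.** Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\operatorname{Cov}U$. Every subvector of $U$ is opaque. Single coordinates therefore have variance at most $\Lambda_n$, and so $\lambda_1\le k\Lambda_n$.

By the restricted invertibility theorem (Spielman and Srivastava, 2012, with $\epsilon=1/2$), an orthogonal projection of rank $j\ge4$ in $\mathbb R^k$ has a principal submatrix of order $\lfloor j/4\rfloor$ whose smallest eigenvalue is at least $j/(4k)$. The matrix $\operatorname{Cov}U$ dominates $\lambda_j$ times such a projection, so $\lfloor j/4\rfloor\lambda_j\,j/(4k)\le\Lambda_n$. Thus $\sqrt{\lambda_j}\le C\sqrt{k\Lambda_n}/j$ for every $j$. Sum over $j$. $\square$

### 5.2 Learning a kernel.

The loss in the next result has the form used for feature learning by Argyriou et al. (2008). The difficulty is that it also involves the points at which no outcome is observed.

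**Result 5.** *There is a number $b$, with $1\le b\lessapprox\sqrt{1+\Lambda_n}$, for which the following holds. Fix $1\le k\le n$ points, with repetitions allowed, and let $\theta\in\mathcal F_w$ be unknown. A random set $\mathcal T$ contains each index $i$ independently, with unknown probability $q_i\in[1/8,3/8]$. We observe $\mathcal T$ and independent $Y_i\sim N(\theta_i,1)$ for $i\in\mathcal T$. Then some rule produces a vector $a$ and a positive definite matrix $H$ such that, for all $\theta$ and $q$,*
$$
E\{(\theta-a)^\top H^{-1}(\theta-a)+\operatorname{tr}H\}\le b\sqrt k .
$$

**Proof.** Restrict the actions to $a\in[-1,1]^k$ and $n^{-1}I\preceq H\preceq2\sqrt n\,I$. The experiment is dominated, the action space is compact, and the loss is bounded and continuous. By the minimax theorem (Le Cam, 1986, Chapter 2), the minimax risk is the supremum of the Bayes risks of finitely supported priors on $(\theta,q)$.

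Fix such a prior, and let $\Sigma$ be the posterior covariance of $\theta$. Taking $a$ to be the posterior mean and $H=\Sigma^{1/2}+n^{-1}I$ gives Bayes risk at most $1+2E\operatorname{tr}\Sigma^{1/2}$. For a set $\mathcal A$ of indices, $\Sigma_{\mathcal A}$ denotes the corresponding principal submatrix.

*Observed points.* Condition on $\mathcal T$, and apply Theorem 2 to $\theta_{\mathcal T}$ with $\delta=n^{-6}$, so that $1/\tau\lessapprox1$. Let $U'\sim\nu_\ell$ and let $f^0$ be a fixed element of the restricted class. Then $f^0+\sqrt\tau(U'-f^0)$ is opaque, and by convexity it stays in the class. Result 4 gives $\operatorname{tr}\{\operatorname{Cov}(\nu_\ell)^{1/2}\}\lessapprox\sqrt{k\Lambda_n}$.

If $\eta$ is the total variation distance between $\mu_\ell$ and $\nu_\ell$, then $\operatorname{Cov}(\mu_\ell)\preceq\operatorname{Cov}(\nu_\ell)+4k\eta I$. By Pinsker's inequality, passing from $\nu_\ell$ to $\mu_\ell$ adds at most $2k^{3/2}\delta^{1/4}\le2$ to the expected trace of the square root. That trace is concave and increasing in the matrix, and $\ell$ is a randomized statistic of the outcomes. Therefore
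$$
E\operatorname{tr}\{(\Sigma_{\mathcal T})^{1/2}\}\le E\operatorname{tr}\{\operatorname{Cov}(\mu_\ell)^{1/2}\}\lessapprox\sqrt{k(1+\Lambda_n)}. \tag{15}
$$

*Unobserved points.* For $i\notin\mathcal A$, define
$$
\rho_i(\mathcal A,\Sigma)=\operatorname{tr}\{(\Sigma_{\mathcal A\cup\{i\}})^{1/2}\}-\operatorname{tr}\{(\Sigma_{\mathcal A})^{1/2}\}.
$$
The identity $\pi\sqrt\lambda=\int_0^\infty\log(1+\lambda/s^2)\,ds$ and the Schur complement formula give
$$
\rho_i(\mathcal A,\Sigma)=\frac1\pi\int_0^\infty\log\Big[1+\min_{\operatorname{supp}c\subset\mathcal A}\big\{s^{-2}(e_i-c)^\top\Sigma(e_i-c)+\|c\|^2\big\}\Big]ds,
$$
where $e_i$ is the $i$th unit vector. So $\rho_i$ is increasing in $\Sigma$ and decreasing in $\mathcal A$; the latter is the submodularity studied by Friedland and Gaubert (2013). By its definition, $\rho_i$ is homogeneous of degree $1/2$ in $\Sigma$. Writing $\rho_i=\rho_i(\mathcal T\setminus\{i\},\Sigma)$ and adding indices one at a time, we get
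$$
\operatorname{tr}\Sigma^{1/2}\le\operatorname{tr}\{(\Sigma_{\mathcal T})^{1/2}\}+\sum_{i\notin\mathcal T}\rho_i,
\qquad
\sum_{i\in\mathcal T}\rho_i\le\operatorname{tr}\{(\Sigma_{\mathcal T})^{1/2}\}. \tag{16}
$$

Let $\Sigma^{(i)}$ be the posterior covariance when all information on unit $i$ is withheld, including whether $i\in\mathcal T$. Put $\bar\rho_i=\rho_i(\mathcal T\setminus\{i\},\Sigma^{(i)})$. On each of the events $\{i\notin\mathcal T\}$ and $\{i\in\mathcal T,|Y_i|\le1\}$, the likelihood of unit $i$ varies over the parameter space by a factor of at most $3e^2$. Reweighting a distribution by such a likelihood changes every variance by at most that factor. On both events, therefore, $\rho_i$ and $\bar\rho_i$ agree up to an absolute constant.

Given the data of the other units, the second event has probability at least $1/20$. It follows that
$$
E(1_{i\notin\mathcal T}\,\rho_i)\le CE\bar\rho_i\le C'E(1_{i\in\mathcal T}\,\rho_i).
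$$
Summing over $i$ and using (15) and (16) gives $E\operatorname{tr}\Sigma^{1/2}\lessapprox\sqrt{k(1+\Lambda_n)}$. $\square$

The rule can be taken measurable in the design points. Indeed, the risk is uniformly continuous in $\theta$, uniformly over rules. At the cost of adding one to $b$, we may let the rule depend on the design only through those cells of a fine finite grid that the countable dense subclass meets.

### 5.3 The estimator.

We need the known fact that undersmoothed ridge regression serves all weights at once (Hirshberg et al., 2019).

**Result 6.** *Suppose that $\theta_i=a_i+\langle x_i,\beta\rangle$, where the $a_i$ and $x_i$ are known and $\|x_i\|\le1$. Independently for each $i$, with probability $\Pi_i\ge1/4$, we have $A_i=1$ and observe $Y_i\sim N(\theta_i,1)$. Let $\hat\beta$ minimize $\sum_iA_i(Y_i-a_i-\langle x_i,\beta'\rangle)^2+\|\beta'\|^2$ over $\beta'$, and put $Z_i=a_i+\langle x_i,\hat\beta\rangle$. Then, for every $h$,*
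$$
E\langle h,Z-\theta\rangle^2\le7(1+\|\beta\|^2)\|h\|^2 .
$$

**Proof.** The normal equations give $\langle h,Z-a\rangle=\sum_iA_i\gamma_i(Y_i-a_i)$, where $\gamma$ minimizes
$$
\Big\|\sum_i(h_i-A_i\gamma_i)x_i\Big\|^2+\sum_iA_i\gamma_i^2 .
$$
Given the $A_i$, the mean squared error is at most $1+\|\beta\|^2$ times this minimum. The choice $\gamma_i=h_i/\Pi_i$ gives an expected value of at most $3\|h\|^2+4\|h\|^2$. $\square$

Return to the fixed design problem of Section 2.1. The following procedure assigns fitted values $Z_i$ to a nonempty set of $k$ units, using only the data of those units.

1. Split the set into parts $I_1$ and $I_2$ by independent fair coins.
2. Apply Result 5 to all $k$ points, with $\mathcal T=\{i\in I_1:A_i=1\}$, obtaining $a$ and $H$. Put $\tilde H=\sqrt k\,H/(Lb)$, and let $x_i$ be the $i$th row of $\tilde H^{1/2}$.
3. On $\{i\in I_2:\tilde H_{ii}\le1\}$, compute the ridge fit of Result 6.
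4. On $\{i\in I_2:\tilde H_{ii}>1\}$, call the procedure again.
5. Repeat steps 2 to 4 with $I_1$ and $I_2$ interchanged.

Start with all $n$ units, stop after $K$ levels, and put $Z_i=0$ for any units left over. The procedure never uses $h$.

The set passed to any call is determined by data from outside that set. Likewise, the features and the set used in step 3 are determined without the data of $I_2$. So Results 5 and 6 apply conditionally.

In step 3 we have $\beta=\tilde H^{-1/2}(\theta-a)$, and Result 5 gives $E\|\beta\|^2\le Lb^2$. Each ridge fit thus contributes at most $\{7(1+Lb^2)\}^{1/2}\|h\|$ to the root mean squared error of $\langle h,Z\rangle$. There are at most $2^{K+1}$ such fits.

The set in step 4 has expected size at most $E\operatorname{tr}\tilde H\le k/L$. The expected number of units left over is therefore at most $n(2/L)^K\le1$. Since $|\theta_i|\le1$, they contribute at most $\|h\|$. By Minkowski's inequality,
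$$
E\langle h,Z-\theta\rangle^2\lessapprox(1+\Lambda_n)\|h\|^2 .
$$

Run the procedure once for each value of $A$, obtaining $Z^1$ and $Z^0$, and set
$$
\psi_n(h)=\frac1n\sum_{i=1}^nh(W_i)(Z_i^1-Z_i^0).
$$
This is a substitution estimator. The reduction in Section 2.1 gives $nS_n^2\lessapprox1+\Lambda_n$, which completes the proof of Theorem 1. $\square$

## 6 A road map for computing the two rates.

Lower bounds on $\Lambda_n$ come from exhibiting one opaque vector. Upper bounds come from the Gaussian width $\omega(\mathcal A)=E\sup_{f\in\mathcal A}\langle G,f\rangle$.

**Result 7.**

*(a) A bounded random vector with Poincaré constant at most one is opaque.*

*(b) A sum $U$ of independent, identically distributed symmetric vectors of norm at most one is opaque if $\operatorname{Cov}U\preceq I/6$.*

*(c) If $U$ is opaque with values in $\mathcal F_w$ and $\mathsf P$ is an orthogonal projection, then $\operatorname{rank}(\mathsf P)\,\lambda_{\min}(\operatorname{Cov}U)\le2\omega(\mathsf P\mathcal F_w)$.*

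*(d) If $\mathcal F_w$ contains a translate of $[-\gamma,\gamma]^k$, then $k\gamma^2\le2\omega(\mathcal F_w)^2/k$.*

**Proof.** For (a) and (b) we check (2). It suffices to take $\varphi$ bounded, with $E\varphi(U+G)=0$. Put $m(x)=E\varphi(x+G)$.

(a) Bessel's inequality gives $\|\nabla m(x)\|^2\le\operatorname{Var}\varphi(x+G)$. Hence
$$
\operatorname{Var}m(U)\le E\|\nabla m(U)\|^2\le\operatorname{Var}\varphi(U+G)-\operatorname{Var}m(U).
$$

(b) Write $U=U'+u$, where $u$ is one summand, and let $\mathcal L_u=\exp(\langle u,G\rangle-\|u\|^2/2)$. Then
$$
m(U'+u)-m(U')=E_G\{\varphi(U'+G)(\mathcal L_u-1)\}.
$$
The functions $\mathcal L_u-1$ have Gram kernel $\sum_{r\ge1}\langle u,u'\rangle^r/r!$. Because $\|u\|\le1$, we have $\|E\chi(u)u^{\otimes r}\|^2\le\lambda_{\max}(\operatorname{Cov}u)E\chi(u)^2$ for every $\chi$ and every $r\ge1$. So the kernel has operator norm at most $(e-1)\lambda_{\max}(\operatorname{Cov}u)$. The Efron–Stein inequality now gives
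$$
\operatorname{Var}m(U)\le\tfrac{e-1}6E\varphi(U'+G)^2 .
$$
By Jensen's inequality $E_u\mathcal L_u\ge e^{-1/2}$, so $E\varphi(U'+G)^2\le\sqrt e\,E\varphi(U+G)^2$. Finally, $(e-1)\sqrt e/6<1/2$.

(c) Let $\hat u$ be the nearest point to $\mathsf P(U+G)$ in the closure of $\mathsf P\mathcal F_w$. Then $\|\hat u-\mathsf PU\|^2\le\langle G,\hat u-\mathsf PU\rangle$, and the right side has mean at most $\omega(\mathsf P\mathcal F_w)$. By (1), every estimator of $\mathsf PU$ has mean squared error at least $\frac12\operatorname{tr}(\mathsf P\operatorname{Cov}U)$.

(d) The cube has width $\sqrt{2/\pi}\,k\gamma$. $\square$

Dudley's inequality and (3) give $\omega(\mathcal F_w)\lessapprox\sqrt{n(1+B_n)}$. Part (c) with $\mathsf P=I$ and Theorem 1 then show that, for every class satisfying the standing assumption,
$$
T_n\le S_n\lessapprox(n^{-1/2}+T_n)^{1/2}. \tag{17}
$$
We now verify the table in Section 1.1, adjoining a reference point where necessary.

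**Kernel balls.** If $\mathcal F$ is the unit ball of a separable reproducing kernel Hilbert space whose kernel is bounded by one, then Result 6 gives $T_n\le S_n\le Cn^{-1/2}$ directly.

**The lasso class.** Let $\mathcal F=\{w\mapsto\langle\beta,w\rangle:\|\beta\|_1\le1\}$ on $[-1,1]^J$, where $J\ge n$. Its width on $k$ points is at most $\sqrt{2k\log(2J)}$. So $B_n\le C\log J$ and $\Lambda_n\le C\sqrt{n\log J}$.

For the lower bound, let $k\in(n/2,n]$ be a power of two. Take as design points the rows of a Hadamard matrix of order $k$, padded with zeros. Let $U$ be the average of $s=\lceil\sqrt k\,\rceil$ independent, uniformly chosen columns of that matrix with random signs. Then $U\in\mathcal F_w$ and $\operatorname{Cov}U=I/s$. For large $n$, part (b) shows that $U$ is opaque, so $\Lambda_n\ge c\sqrt n$.

**Threshold networks.** Fix $d\ge2$, and allow constants to depend on $d$. Let $\mathcal F$ consist of the finite linear combinations of indicators of half-spaces in $\mathbb R^d$ whose coefficients have absolute sum at most one (Barron, 1993). Half-spaces form a Vapnik–Chervonenkis class, so the width on $k$ points is at most $C\sqrt k$, and $B_n\le C$.

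Any $k\ge2$ points can be paired, with at most one left over, so that every half-space splits at most $Ck^{1-1/d}$ pairs (Chazelle and Welzl, 1989). Let $\mathsf P$ project on the differences within pairs. There are only polynomially many projected indicators, and each has squared norm at most $Ck^{1-1/d}$. Part (c) gives $\Lambda_n\le Cn^{(d-1)/(2d)}\sqrt{\log n}$.

For the lower bound, take $m=\lfloor n^{1/d}\rfloor$ and the grid $\{\Delta,2\Delta,\dots,m\Delta\}^d$, where $\Delta$ is a large constant. Let
$$
\phi=\sum_{r=0}^d(-1)^r\binom dr1_{[r,r+1)},\qquad\varrho(t)=\int\phi(y)\phi(y+t)\,dy .
$$
The function $\phi$ has total variation $2^{d+1}$ and is orthogonal to polynomials of degree below $d$. Consequently $\varrho$ is orthogonal to polynomials of degree below $2d$.

Put $g(w)=\phi(\langle\alpha,w\rangle-y)$, where $\alpha$ is uniform on the unit sphere, $y$ is independently uniform on $[-R,R]$, and $R=\Delta m\sqrt d+d+1$. For grid points at distance $r$, we have $Eg(w)g(w')=E\varrho(r\alpha_1)/(2R)$. The density of $\alpha_1$ is smooth near zero, so Taylor expansion gives $E\varrho(r\alpha_1)=O(r^{-2d-1})$. For large $\Delta$, the absolute off-diagonal entries in each row of $Egg^\top$ therefore sum to at most half the diagonal entry. All its eigenvalues are then of order $1/m$.

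The function $g$ is supported on a slab of constant width, so $\|g\|^2\le Cm^{d-1}$ on the grid. Let $U$ be the average of $s=\lceil C'm^{(d-1)/2}\rceil$ independent copies of $\pm2^{-d-1}g$, with fair signs and $C'$ large. Then $U\in\mathcal F_w$, and part (b) shows that $U$ is opaque. Hence $\Lambda_n\ge cm^d/(ms)\ge c'n^{(d-1)/(2d)}$.

**Low-rank interaction of two factors.** On $\{1,\dots,D\}^2$, where $\sqrt n\le D\le n$, let $\mathcal F$ be the max-norm ball. It consists of the functions $(i,j)\mapsto\langle a_i,a_j'\rangle$, with vectors of norm at most one in any dimension. By Grothendieck's inequality it lies in twice the convex hull of the rank-one sign matrices (Srebro and Shraibman, 2005). Its width on $k$ points is therefore at most $C\sqrt{kD}$. This gives $B_n\le CD$ and $\Lambda_n\le C\sqrt{nD}$. The diagonal entries can be chosen freely in $[-1,1]$, so $B_n\ge D$.

Put $q=\lfloor n/D\rfloor$, $r=\lceil\sqrt q\,\rceil$ and $\zeta=C\sqrt{\log n}$ with $C$ large. Take as design $\lfloor D/q\rfloor$ disjoint diagonal blocks of size $q\times q$. These contain between $n/4$ and $n$ points. Fill the blocks independently with copies of $X_1X_2^\top/(2r\zeta^2)$. Here $X_1$ and $X_2$ are independent standard normal $q\times r$ matrices, conditioned to have row norms at most $\zeta\sqrt r$ and operator norms at most $\zeta\sqrt q$. The resulting vector $U$ lies in $\mathcal F_w$.

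A standard normal law conditioned on a convex set has Poincaré constant at most one (Brascamp and Lieb, 1976). On our convex set, the map from $(X_1,X_2)$ to the block is $1$-Lipschitz. So $U$ is opaque by part (a). Sign changes of rows show that its coordinates are centered and uncorrelated. The conditioning event has probability close to one, and an unconditioned entry of $X_1X_2^\top$ has variance $r$ and fourth moment at most $9r^2$. Each coordinate of $U$ therefore has variance at least $c/(r\zeta^4)$. Thus $\Lambda_n\ge c\sqrt{nD}/\log^2n$.

Substituting these bounds in Theorem 1 gives the table. The lasso and interaction classes attain the upper end of (17), up to factors $n^{o(1)}$.

## 7 Scope and conclusion.

### 7.1 What the results do not cover.

Theorem 1 determines polynomial orders. The factor $\exp(O(\sqrt{\log n}))$ is too coarse to decide exact root-$n$ consistency or efficiency. The theorem concerns maximal mean squared error, and the unfavorable distribution and weight may depend on $n$ and on each other.

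There is no conflict with targeted maximum likelihood estimation (van der Laan and Rubin, 2006), which adjusts a fit after its targets have been specified. Nor do we treat models that restrict the propensity. If the propensity is known, inverse probability weighting is already linear in $h$ and root-$n$ accurate.

The lower bounds persist in any larger model for the errors. The upper bound for substitution uses normality, and its kernel learner comes from a minimax theorem. We have not extended it to other error laws or made it computationally efficient.

### 7.2 Conclusion.

In the model studied here, van der Laan's argument for treating each importance parameter separately has a precise form. A targeted estimator is limited by the cubes that the regression class contains. A single fit is limited by all the opaque priors on the class, and these can be polynomially larger. Learning a kernel and undersmoothing ridge regression reaches that limit. Where a polynomial gap remains, no other learner, tuning rule, imputation or prior can close it without using the question being asked.
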